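# ON THE LIMITS OF THE REGULARIZING LEVENBERG-MARQUARDT SCHEME IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a tangential cone condition with constant $\eta<1/3$, the Levenberg-Marquardt scheme of Q. Jin reduces the residual by a factor arbitrarily close to $2\eta/(1-\eta)$ per step, uniformly over the Banach spaces he admits. We prove that no method evaluating the operator and its derivative in a given bounded domain has a better uniform guarantee: the optimal factor after $n$ linearizations is $\min\{1,2\eta/(1-\eta)\}^n$. We then fix the solution space $\ell^p$, $1<p<\infty$, and a data space without finite cotype. If convex constraints are allowed, the worst-case number of linearizations needed to reach the noise level $\delta$ jumps at $\eta=1/3$ from $O(|\log\delta|)$ to at least order $\delta^{-p}$. The threshold moves if the cone condition holds on twice a known ball containing the solution. Retaining one old linearization then gives a logarithmic bound for $\eta<0.376\ldots$, while the lower bound returns for $\eta>\sqrt2-1$.

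**Key words.** Nonlinear inverse problems, Banach spaces, Levenberg-Marquardt scheme, tangential cone condition, lower complexity bounds

**AMS subject classifications.** 65J15, 65J20, 65Y20

## 1. Introduction

We study the number of linearizations needed to solve an equation

$$F(x)=y, \tag{1.1}$$

where $F:D\subset\mathcal X\to\mathcal Y$ acts between real Banach spaces and the data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$. The usual hypothesis for ill-posed problems of this kind is the tangential cone condition

$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\|,\qquad x,\bar x\in D. \tag{1.2}$$

Jin [5] extended Hanke's regularizing Levenberg-Marquardt scheme [2] to uniformly convex, uniformly smooth $\mathcal X$ and smooth $\mathcal Y$. Assuming (1.2) on a Bregman ball around a solution, he proved

$$\|y^\delta-F(x_n)\|\le\Big(\frac{\mu+\eta}{1-\eta}\Big)^n\|y^\delta-F(x_0)\|,\qquad \eta<\mu<1-2\eta, \tag{1.3}$$

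where $\mu$ is the parameter of the scheme. This estimate does not depend on the spaces. It shows that the discrepancy principle is met after $O(1+|\log\delta|)$ steps when $\eta<1/3$.

General convex penalties were treated later in [6]. In Hilbert spaces, a variant that converges for all $\eta<1$ is given in [7], but its logarithmic bound again requires $\eta<1/3$. The factor in (1.3) also appears in the recent work [3]. It is natural to ask whether this factor and the number $1/3$ are features of the proof, of the scheme, or of the problem. We give three answers. The lower bounds apply to all methods, deterministic or randomized, that evaluate $F$ and the whole operator $F'$ at points of a given bounded set $D$.

1. Under the hypotheses of [5], no method has a guarantee better than $\min\{1,2\eta/(1-\eta)\}^n$ that is uniform over the spaces (Theorem 5.2). Thus (1.3) is optimal as $\mu\downarrow\eta$, and no such estimate holds for $\eta\ge1/3$. The examples use finite-dimensional spaces $\ell^{1+\alpha}$, with $\alpha>0$ and the dimension depending on $n$.

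2. Fix $\mathcal X=\ell^p$, $1<p<\infty$, and a space $\mathcal Y$ without finite cotype. On convex domains the logarithmic bound holds for $\eta<1/3$. For every $\eta>1/3$, every method needs at least order $\delta^{-p}$ linearizations in the worst case on a certain truncated cone (Theorem 5.5 (a)). This order is attained when $p\ge2$.

3. Suppose that a solution has norm at most $R$, with $R$ known, and that (1.2) holds on the ball of radius $2R$. Then a scheme retaining one old linearization has a logarithmic bound for $\eta<0.376\ldots$, with a constant depending on $\mathcal X$ (Theorem 3.3). In the spaces of item 2, the lower bound $\delta^{-p}$ returns for $\eta>\sqrt2-1=0.414\ldots$ (Theorem 5.5 (b)). We do not determine the threshold between these two numbers.

The closest lower bounds known to us concern other classes of problems. Yudin and Gasnikov [14] treat Euclidean systems with Lipschitz Jacobian and methods obeying a span condition. Jang and Ryu [4] treat fixed-point problems with higher-order oracles. Hiding a solution in a chain that is revealed one link at a time is a standard idea [10, 1], as is the logarithmic cutoff used below. Our task is to make such a chain satisfy (1.2) for all pairs of points with the right constant. The idea of retaining old linearizations comes from bundle methods [8] and sequential subspace optimization [12].

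Section 2 fixes the setting and Section 3 contains the upper bounds. Section 4 develops a general construction, which is applied to three examples in Section 5.

## 2. Preliminaries

Throughout, $\mathcal X$ is uniformly convex and uniformly smooth, $1<p<\infty$, and $B_R=\{x\in\mathcal X:\|x\|\le R\}$. The duality mapping $J_p$ is the derivative of $\|\cdot\|^p/p$, and the Bregman distance is

$$\Delta_p(u,v)=\tfrac1p\|u\|^p+\big(1-\tfrac1p\big)\|v\|^p-\langle J_p(v),u\rangle. \tag{2.1}$$

The following facts are standard; see [11, 13].

**Lemma 2.1.** *(a) If $C\ne\emptyset$ is closed and convex, then $\Delta_p(\cdot,x)$ has a unique minimizer $x^+=\Pi_C(x)$ on $C$, and $\Delta_p(z,x^+)+\Delta_p(x^+,x)\le\Delta_p(z,x)$ for all $z\in C$.*

*(b) For each $\varepsilon>0$ there is $c(\varepsilon)>0$ such that $\Delta_p(u,v)\ge c(\varepsilon)R^p$ whenever $u,v\in B_R$ and $\|u-v\|\ge\varepsilon R$.*

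*(c) If $\mathcal X=\ell^p$ with $p\ge2$, then $\Delta_p(u,v)\ge c_p\|u-v\|^p$ with $c_p>0$.*

We consider the following problems.

**Assumption 2.2.** The set $D$ is bounded, closed and convex. It contains the initial guess $x_0$ and a solution $x^\dagger$ of (1.1). The operator $F$ is continuously Fréchet differentiable near $D$ and satisfies (1.2) with $0\le\eta<1$.

For $x,\bar x\in D$ it follows that

$$(1-\eta)\|F(\bar x)-F(x)\|\le\|F'(x)(\bar x-x)\|\le(1+\eta)\|F(\bar x)-F(x)\|. \tag{2.2}$$

Assumption 3.1 of [5] holds if, in addition, $\mathcal Y$ is smooth and for some $\rho>0$

$$x_0\in\{x:\Delta_p(x,x^\dagger)\le\rho\}\subset D,\qquad x_0\in\{x:\Delta_p(x^\dagger,x)\le\rho\}\subset D. \tag{2.3}$$

The first ball is the one specified in [5]. The second is the one that the iteration of [5] leaves invariant.

A *method* is given the spaces, $D$, $x_0$, $y^\delta$, $\delta$ and the constants defining the class of problems. It produces points $x_1,x_2,\ldots\in D$, where $x_k$ is an arbitrary measurable function of a random seed and of the pairs $(F(x_i),F'(x_i))$, $i<k$. Given $\tau>1$, we write

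$$r_n=\|y^\delta-F(x_n)\|,\qquad n_\delta=\inf\{n:r_n\le\tau\delta\}.$$

By the Maurey-Pisier theorem [9], $\mathcal Y$ has *no finite cotype* if and only if for all $N$ and $\varepsilon>0$ there is a linear map $I:\ell^\infty_N\to\mathcal Y$ with

$$\|z\|_\infty\le\|Iz\|\le(1+\varepsilon)\|z\|_\infty. \tag{2.4}$$

Examples are $C[0,1]$, $L^\infty(0,1)$ and the smooth reflexive space $\mathcal Y_0=\big(\bigoplus_{n\ge2}\ell^n_n\big)_{\ell^2}$.

## 3. The methods

Let $C\subset D$ be a known closed convex set containing $x_0$ and $x^\dagger$. Put $K_{-1}=C$ and

$$K_n=\{x\in C:\|y^\delta-F(x_n)-F'(x_n)(x-x_n)\|\le\mu r_n\}.$$

We consider the schemes

$$\text{(A)}\quad x_{n+1}=\Pi_{K_n}(x_n),\qquad\qquad\text{(B)}\quad x_{n+1}=\Pi_{K_n\cap K_{n-1}}(x_n).$$

Without the constraint $x\in C$, scheme (A) is that of [5], whose regularization parameter acts as a Lagrange multiplier. The first lemma repeats arguments from [5, 7].

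**Lemma 3.1.** *Let Assumption 2.2 hold, let $\eta\le\mu<1$, and let $\tau(\mu-\eta)\ge1+\eta$ if $\delta>0$. Then both schemes are well-defined up to $n_\delta$, and*

$$r_{n+1}\le\frac{\mu+\eta}{1-\eta}\,r_n\quad(n<n_\delta),\qquad\sum_{n<n_\delta}\Delta_p(x_{n+1},x_n)\le\Delta_p(x^\dagger,x_0). \tag{3.1}$$

*If moreover $\delta>0$, $\mathcal X=\ell^p$ with $p\ge2$, $x_0=0$, $\|x^\dagger\|\le R$ and $\|F'\|\le L$ on $D$, then*

$$n_\delta\le\frac1{pc_p}\Big(\frac{LR}{(1-\mu)\tau\delta}\Big)^p. \tag{3.2}$$

*Proof.* For $n<n_\delta$, the linearized residual at $x^\dagger$ is at most $(1+\eta)\delta+\eta r_n\le\mu r_n$. Hence $x^\dagger\in K_n$, and Lemma 2.1 (a) gives the second part of (3.1). By (1.2),

$$r_{n+1}\le\mu r_n+\eta\|F(x_{n+1})-F(x_n)\|. \tag{3.3}$$

Bounding the last norm by $r_n+r_{n+1}$ gives the first part. Finally, $x_{n+1}\in K_n$ implies $L\|x_{n+1}-x_n\|\ge(1-\mu)\tau\delta$, so (3.2) follows from Lemma 2.1 (c). □

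This proof uses (1.2) only at the iterates and at $x^\dagger$. If there is room around them, distant points give more information. Put $\Lambda=(1+\eta)/(1-\eta)$.

**Lemma 3.2.** *Let (1.2) hold on $B_{2R}$. Then for $x,w\in B_R$ and $h\in\mathcal X$,*

$$\|F'(w)h\|\le\Lambda\Big(\|F'(x)h\|+\frac{2\|h\|}{R}\|F(w)-F(x)\|\Big).$$

*Proof.* By homogeneity assume $\|h\|=R$, and let $g=\|F(w)-F(x)\|$. From (2.2) we obtain

$$\|F'(w)h\|\le(1+\eta)\big(\|F(w+h)-F(x)\|+g\big),$$

$$(1-\eta)\|F(w+h)-F(x)\|\le\|F'(x)h\|+(1+\eta)g.$$

Substituting the second inequality into the first proves the claim. □

**Theorem 3.3.** *Let Assumption 2.2 hold with $D=B_{2R}$, $x_0=0$ and $x^\dagger\in C=B_R$, where $\mathcal Y$ is any Banach space. Let $\delta>0$ and*

$$\eta<\mu<\frac{1-\eta}{1+\eta+2\eta^2},\qquad\tau\ge\frac{1+\eta}{\mu-\eta}. \tag{3.4}$$

*Then there is $\lambda\in(0,1)$ with $\lambda^2>\mu\lambda+2\mu\eta\Lambda$. For each such $\lambda$, scheme (B) satisfies $r_n\le C_0\lambda^nr_0$ for $n\le n_\delta$, where $C_0$ depends only on $\mathcal X,p,\eta,\mu,\lambda$. In particular $n_\delta=O(1+|\log\delta|)$.*

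*Let $\hat x^\delta$ be the element of least norm in $B_R$ whose residual, linearized at $x_{n_\delta}$, is at most $(1+\eta+\eta\tau)\delta$. As $\delta\to0$, it converges to the solution of least norm in $B_R$.*

*Proof.* The upper bound on $\mu$ says that $\mu+2\mu\eta\Lambda<1$, so $\lambda$ exists. Let $1\le n<n_\delta$ and $h=x_{n+1}-x_n$. The segment $[x_n,x_{n+1}]$ lies in $K_{n-1}$. Hence $\|F'(x_{n-1})h\|\le2\mu r_{n-1}$. By (2.2), each point $w$ of the segment also satisfies $\|F(w)-F(x_{n-1})\|\le2r_{n-1}/(1-\eta)$. Integrating the estimate of Lemma 3.2 along the segment and using (3.3), we find

$$r_{n+1}\le\mu r_n+\eta\Lambda\Big(2\mu+\frac{4\|h\|}{(1-\eta)R}\Big)r_{n-1}.$$

Let $M_n=\max\{\lambda^{-n}r_n,\lambda^{1-n}r_{n-1}\}$. By the choice of $\lambda$, there is $\varepsilon>0$ such that $M_{n+1}\le M_n$ whenever $\|h\|\le\varepsilon R$. By (3.1) and Lemma 2.1 (b), at most $1/(p\,c(\varepsilon))$ steps are longer than $\varepsilon R$. At these steps $M_{n+1}\le QM_n$ with $Q=\max\{1,(\mu+\eta)/((1-\eta)\lambda)\}$. Since also $M_1\le Qr_0$, the bound on $r_n$ follows.

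By (2.2), the solutions in $B_R$ form the closed convex set $B_R\cap(x^\dagger+\ker F'(x^\dagger))$. Let $x_*$ be its element of least norm. It is admissible in the definition of $\hat x^\delta$, so $\|\hat x^\delta\|\le\|x_*\|$. Applying (2.2) at $x_{n_\delta}$ gives $\|F(\hat x^\delta)-y\|=O(\delta)$, and applying it at $x^\dagger$ gives $F'(x^\dagger)(\hat x^\delta-x^\dagger)\to0$. Every weak cluster point is therefore $x_*$, and uniform convexity gives strong convergence. □

The range (3.4) is nonempty exactly when $2\eta^3+\eta^2+2\eta<1$, that is, for $\eta<\eta_0=0.37608\ldots$. Its upper endpoint exceeds $1-2\eta$ for every $\eta>0$.

## 4. The construction

Fix integers $m\ge1$ and $b\ge2$. Let $T$ be the tree of words of length $1,\ldots,m$ over $\{1,\ldots,b\}$, and let $\Omega$ be the set of words of length $m$. For $\omega\in\Omega$, let $\omega_j$ be its prefix of length $j$. Our operators will be indexed by $\omega$, and each evaluation will disclose only one further letter.

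**Lemma 4.1.** *Let $F_\omega$, $\omega\in\Omega$, be differentiable operators on $\mathcal X$. Let $g_v$, $v\in T$, be continuous real functions on $\mathcal X$, let $t>0$, and put*

$$U_k^\omega=\{x:|g_{\omega_j}(x)|<t\ \text{ for }k\le j\le m\}.$$

*Suppose that on $U_k^\omega$ the operator $F_\omega$ agrees with a differentiable operator on $\mathcal X$ that depends only on $\omega_k$. Suppose also that for each $x\in D$ at most $M$ nodes $v$ satisfy $|g_v(x)|\ge t$. Run any method on $F_\omega$, with $\omega$ uniformly distributed and with inputs independent of $\omega$. Then with probability at least $1-mM/b$,*

$$x_{k-1}\in U_k^\omega\qquad\text{for all }1\le k\le m.$$

*Proof.* Fix the seed. Consider an auxiliary run $z_0=x_0,z_1,\ldots$ in which the evaluation at $z_{k-1}$ is answered by the operator belonging to $\omega_k$. Then $z_{k-1}$ depends only on $\omega_{k-1}$. Given $\omega_{k-1}$, each node of length at least $k$ is a prefix of $\omega$ with probability at most $1/b$. Hence $z_{k-1}\notin U_k^\omega$ has probability at most $M/b$. If none of these $m$ events occurs, then by induction the auxiliary run is the true run, because the sets $U_k^\omega$ are open. □

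By averaging, the same probability bound holds over the seed alone for some fixed $\omega$.

We shall obtain $F_\omega$ from a simple map $G$ by replacing it with an affine map $A_k$ where a function $a_k$ is very small. Let $Z$ and $E$ be finite-dimensional spaces, with a seminorm $|\cdot|$ on $Z$ and a norm on $E$, and let $S\subset Z$ be convex. Suppose we are given

- a smooth map $G:Z\to E$;
- affine maps $A_1,\ldots,A_{m+1}:Z\to E$ whose differences $P_k=A_k-A_{m+1}$ are linear;
- smooth real functions $a_1,\ldots,a_m$ on $Z$ that are $1$-Lipschitz for $|\cdot|$.

We call these data an *$\eta$-chain on $S$*, with constants $K,c>0$ and $0<t_0\le1/3$, if the following two conditions hold.

**(C1)** $G=A_{m+1}$ on $\{a_m<t_0\}$. For $x\in S$ we have $a_1(x)\ge\cdots\ge a_m(x)\ge0$ and $\|P_kx\|\le Ka_k(x)$ for $k\le m$.

**(C2)** For $x,\bar x\in S$, write $h=\bar x-x$ and $\Delta G=G(\bar x)-G(x)$. There is $\xi\in E^*$ with $\|\xi\|\le1$ such that $d:=\xi(\Delta G)\ge c|h|$ and, for all $k\le m$,

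$$\xi(A_k'h)\ge c|h|,\qquad\|\Delta G-G'(x)h\|\le\eta d,\qquad\|\Delta G-A_k'h\|\le\eta d+Ka_k(x).$$

**Lemma 4.2.** *Let an $\eta$-chain with $\eta<1$ and a number $\varepsilon>0$ be given. There are $t_1\in(0,t_0)$ and a smooth function $\varphi$, equal to $1$ on $(-\infty,t_1]$ and to $0$ on $[t_0,\infty)$, which depend only on $m,K,c,t_0,\varepsilon$, such that*

$$H(x)=G(x)+\sum_{k=1}^m\varphi(a_k(x))(P_k-P_{k+1})x$$

*has the following properties.*

*(a) On $S$, the map $H$ satisfies (1.2) with constant $\eta+\varepsilon$, and $\|H(\bar x)-H(x)\|\ge\frac c2|\bar x-x|$.*

*(b) For $x\in S$ and $h\in Z$, we have $\|H'(x)h\|\le\max\{\|G'(x)h\|,\max_{k\le m}\|A_k'h\|\}+\varepsilon|h|$.*

*(c) If $k\le m$ and $a_j(x)<t_1$ for all $j\ge k$, then*

$$H(x)=A_k(x)+\sum_{i<k}\varphi(a_i(x))\big(A_i(x)-A_{i+1}(x)\big). \tag{4.1}$$

*If also $x\in S$, then $H(x)$ is a convex combination of those $A_i(x)$, $i\le k$, for which $a_i(x)<t_0$.*

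*Proof.* Take a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,-2]$, $\chi=0$ on $[0,\infty)$ and $|\chi'|\le1$. For a small $\zeta>0$, put $\varphi(t)=\chi(\zeta\log(t/t_0))$ for $t>0$ and $\varphi(t)=1$ otherwise. Let $t_1=t_0e^{-2/\zeta}$. Then $d\nu=-\varphi'(t)\,dt$ is a probability measure on $[t_1,t_0]$ with $d\nu\le\zeta\,dt/t$. Below, the constants in $O(\cdot)$ depend only on $m$ and $K$.

For $x\in S$, let $k(t)$ be the least $k$ with $a_k(x)<t$, or $m+1$ if there is none. Since $\varphi(a)=\nu\{t>a\}$, telescoping gives

$$\sum_{k=1}^m\varphi(a_k(x))(P_k-P_{k+1})=\int P_{k(t)}\,d\nu(t). \tag{4.2}$$

Formula (4.1) also follows by telescoping, and the rest of (c) follows from (4.2).

Using $\|(P_k-P_{k+1})x\|\le2Ka_k(x)$ and $|t\varphi'(t)|\le\zeta$, we obtain

$$H'(x)h=\int\big(G'(x)h+P_{k(t)}h\big)\,d\nu+O(\zeta|h|). \tag{4.3}$$

If $k(t)\le m$, then $a_m(x)<t_0$ and the integrand equals $A_{k(t)}'h$. Otherwise it equals $G'(x)h$. This proves (b) for small $\zeta$.

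Now let $\bar x=x+h\in S$. Fix $k$ and write $P=P_k-P_{k+1}$, $a=a_k(x)$ and $\bar a=a_k(\bar x)$. If $a\le\bar a$, then

$$\varphi(\bar a)P\bar x-\varphi(a)Px=\varphi(\bar a)Ph+(\varphi(\bar a)-\varphi(a))Px.$$

The last term is $O(\zeta|h|)$, because $a|\varphi(\bar a)-\varphi(a)|\le\zeta(\bar a-a)$. By symmetry, the left side equals $\varphi(\max\{a,\bar a\})Ph+O(\zeta|h|)$ in all cases. Therefore

$$\Delta H:=H(\bar x)-H(x)=\int\big(\Delta G+P_{l(t)}h\big)\,d\nu+O(\zeta|h|), \tag{4.4}$$

where $l(t)\ge k(t)$ is defined like $k(t)$, using $\max\{a_k(x),a_k(\bar x)\}$.

We split $[t_1,t_0]$ into three sets and compare the integrands of (4.3) and (4.4).

- On $I_0=\{k(t)=l(t)\le m\}$, both points lie in $\{a_m<t_0\}$. Both integrands equal $A_{k(t)}'h$.
- On $I_1=\{k(t)=l(t)=m+1\}$, they are $G'(x)h$ and $\Delta G$. They differ by at most $\eta d$.
- On $I_2=\{k(t)<l(t)\}$, we have $\|P_{l(t)}h\|\le2Kt$. By (C2) they differ by at most $\eta d+3Kt$.

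Each $t\in I_2$ satisfies $a_k(x)<t\le a_k(\bar x)$ with $k=k(t)$. Thus $I_2$ has length at most $m|h|$, and $\int_{I_2}t\,d\nu\le m\zeta|h|$. With $\nu_0=\nu(I_0)$ we conclude that

$$\|\Delta H-H'(x)h\|\le(1-\nu_0)\eta d+O(\zeta|h|),$$

$$\|\Delta H\|\ge\xi(\Delta H)\ge(1-\nu_0)d+\nu_0c|h|-O(\zeta|h|).$$

For small $\zeta$, the second inequality gives $\|\Delta H\|\ge c|h|/2$. Together the two inequalities give $\|\Delta H-H'(x)h\|\le(\eta+O(\zeta/c))\|\Delta H\|$, which proves (a). □

In all our applications the constants of the chain are independent of $b$ and $\omega$. We may therefore choose $b$ after $t_1$.

## 5. Lower bounds

Put $q(\eta)=\min\{1,2\eta/(1-\eta)\}$. The first chain lives on the simplex $\Sigma$ of probability vectors in $Z=\mathbb R^\Omega$. We take $E=\ell^1(\Omega)$ and $|\cdot|=\|\cdot\|_1$.

For $v\in T$, let $\Omega_v$ be the set of words in $\Omega$ with prefix $v$, and let $x(\Omega_v)$ be the sum of the corresponding entries of $x$. Fix $\omega$, and write $\Omega_j=\Omega_{\omega_j}$, $\Omega_0=\Omega$ and $q=q(\eta)$. Define weights on $\Omega$ by

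$$w=\begin{cases}q^j&\text{on }\Omega_j\setminus\Omega_{j+1},\ 0\le j<m,\\0&\text{on }\Omega_m=\{\omega\},\end{cases}\qquad w_k=\begin{cases}w&\text{off }\Omega_k,\\\eta q^{k-1}&\text{on }\Omega_k.\end{cases}$$

**Lemma 5.1.** *Let $0<\eta<1$. The pointwise products $G(x)=A_{m+1}(x)=wx$ and $A_k(x)=w_kx$, together with $a_k(x)=x(\Omega_k)$, form an $\eta$-chain on $\Sigma$ with $K=2$, $c=\eta q^{m-1}/2$ and any $t_0$.*

*Proof.* Condition (C1) is immediate. For (C2) take $\xi=\operatorname{sign}h$. The entries of $h$ sum to zero, so $d=\|wh\|_1\ge q^{m-1}\|h\|_1/2$. Also $\xi(w_kh)\ge\eta q^{m-1}\|h\|_1$ and $\Delta G=G'(x)h$.

On $\Omega_k$ we have $0\le w\le q^k$. Since $(1-\eta)q\le2\eta$, this gives

$$|w-\eta q^{k-1}|\le\eta(w+q^{k-1})\quad\text{on }\Omega_k.$$

Since $x$ and $\bar x$ are probability vectors,

$$\sum_{\Omega_k}|h|\le h(\Omega_k)+2a_k(x)\le\sum_{\Omega\setminus\Omega_k}|h|+2a_k(x).$$

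Finally, $w\ge q^{k-1}$ off $\Omega_k$. These three facts give $\|(w-w_k)h\|_1\le\eta\|wh\|_1+2a_k(x)$. □

For small $\alpha>0$, suitable Bregman balls of $\ell^{1+\alpha}$ lie close to the simplex. This places the example within the hypotheses of [5].

**Theorem 5.2.** *Let $0<\eta<1$, $0<\varepsilon<1$, $n\ge1$ and $1<p<\infty$. There are $N$, $\alpha>0$, a set $D\subset\mathcal X=\ell^{1+\alpha}_N$, a point $x_0$, and a finite family of smooth operators $F:\mathcal X\to\mathcal Y=\ell^{1+\alpha}_{N+1}$ with the following properties. Each operator satisfies Assumption 2.2 and (2.3) with $y=0$, and $F(x_0)\neq0$. For every method, run with exact data, one of them satisfies with probability at least $1-\varepsilon$*

$$\|F(x_k)-y\|\ge(1-\varepsilon)\,q(\eta)^k\,\|F(x_0)-y\|,\qquad0\le k\le n. \tag{5.1}$$

*Proof.* Choose $0<\eta_1<\eta_2<\eta_3<\eta$ and $t_0$ such that $q_1=q(\eta_1)$ satisfies $(1-t_0)q_1^k>(1-\varepsilon)q(\eta)^k$ for $k\le n$. Let $m=n+1$. Lemmas 5.1 and 4.2, applied with $\eta_1$, give maps $H=H_\omega$ with cone constant $\eta_2$ on $\Sigma$. Put $t=t_1/2$ and $M=2m/t$, and fix $b\ge mM/\varepsilon$. Let $N=b^m$ and let $x_0$ be the barycenter of $\Sigma$.

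The map $H$ vanishes at the vertex $e_\omega$ of $\Sigma$. By Lemma 4.2 (c), $\|H(x_0)\|_1=\|w_1x_0\|_1\in(0,1]$. Moreover,

$$\|H(z)\|_1\ge(1-t_0)q_1^k\qquad\text{if }z\in\Sigma\text{ and }a_{k+1}(z)<t_1. \tag{5.2}$$

Indeed, $H(z)$ is then a convex combination of nonnegative vectors $w_iz$ with $i\le k+1$ and $\|w_iz\|_1\ge q_1^{i-1}(1-t_0)$.

We first pass from $\Sigma$ to its neighborhoods $\Sigma_\kappa=\{z:\operatorname{dist}_{\ell^1}(z,\Sigma)\le\kappa\}$. Put $\hat H(z)=(H(z),z(\Omega)-1)\in\ell^1_{N+1}$. By Lemma 4.2 (a), $\hat H$ is injective on $\Sigma$. The same estimate gives $\|H'(z)h\|_1\ge c\|h\|_1/2$ whenever $h(\Omega)=0$, first in the relative interior of $\Sigma$ and then, by continuity, on all of $\Sigma$. Thus $\hat H'(z)$ is injective for $z\in\Sigma$.

It follows that $\hat H$ has cone constant $\eta_3$ on $\Sigma_{4\kappa}$ for small $\kappa$. Otherwise a sequence of violating pairs would converge to a pair of points in $\Sigma$. Distinct limits contradict the cone condition with $\eta_2<\eta_3$. If the limits coincide, the linearization error is $o(\|h\|_1)$, while the increment of $\hat H$ is bounded below by a positive multiple of $\|h\|_1$. This is again a contradiction.

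For such a $\kappa$ with $4\kappa\le t$, define

$$D=\Sigma_\kappa,\qquad z(x)=x+\kappa(x-x_0),\qquad F_\omega(x)=\hat H_\omega(z(x)).$$

Then $z(D)\subset\Sigma_{4\kappa}$. The solution $x^\dagger=(e_\omega+\kappa x_0)/(1+\kappa)$ lies in $\Sigma$ and has strictly positive entries.

Apply Lemma 4.1 with $g_v(x)=z(x)(\Omega_v)$. Its first hypothesis holds by (4.1). The second holds because $\|z(x)\|_1\le2$, so each level of the tree has at most $2/t$ nodes with $|g_v(x)|\ge t$. Hence, for some $\omega$ and with probability at least $1-\varepsilon$, we have $a_{k+1}(z(x_k))<t$ for all $k\le n$. Applying (5.2) at a nearest point of $\Sigma$ gives

$$\|F_\omega(x_k)\|_1\ge(1-t_0)q_1^k-4L_0\kappa,$$

where $L_0$ is a Lipschitz constant of $\hat H$ on $\Sigma_1$. Fix $\kappa$ so small that the right side exceeds $(1-\varepsilon)q(\eta)^k$ for all $k\le n$. In fixed dimension, the ratio of the $\ell^{1+\alpha}$ norm to the $\ell^1$ norm tends uniformly to $1$ as $\alpha\downarrow0$. Thus (1.2) and (5.1) hold for small $\alpha$.

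It remains to verify (2.3). In $\ell_N^{1+\alpha}$,

$$J_p(v)_i=\|v\|^{p-1-\alpha}|v_i|^\alpha\operatorname{sign}v_i.$$

As $\alpha\downarrow0$, both $J_p(x_0)$ and $J_p(x^\dagger)$ tend to $(1,\ldots,1)$. Therefore

$$\rho:=\max\{\Delta_p(x_0,x^\dagger),\Delta_p(x^\dagger,x_0)\}\to0.$$

Let $u_\alpha$ lie in one of the two balls in (2.3). By (2.1) and the equality case of Young's inequality, $\|u_\alpha\|\to1$, and the pairing in (2.1) tends to $1$. For the first ball, this says that the sum of the entries of $u_\alpha$ tends to $1$. For the second, it says that $\langle J_p(u_\alpha),x^\dagger\rangle\to1$. Since $\|J_p(u_\alpha)\|_\infty\le1+o(1)$ and $x^\dagger$ is a strictly positive probability vector, all entries of $u_\alpha$ are then eventually positive. In both cases $\operatorname{dist}(u_\alpha,\Sigma)\to0$. So both balls lie in $D$ for small $\alpha$. □

For $\eta<1/3$, the factor $q(\eta)^n$ is attained by scheme (A) with exact data and $\mu=\eta$, and it is the limit of (1.3) as $\mu\downarrow\eta$. For $\eta\ge1/3$ it is attained by staying at $x_0$. It is therefore the exact worst-case factor of an optimal method.

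We turn to fixed spaces. Let $Z=\mathbb R^T$. For fixed $\omega$, write $s_j=x_{\omega_j}$, $\bar s_j=\bar x_{\omega_j}$ and $h_j=\bar s_j-s_j$. We call $\{\omega_1,\ldots,\omega_m\}$ the *path* and denote its indicator by $\mathbf 1_\omega$.

The second chain lives on the cone $S$ of all $x$ with $x_v\ge x_w\ge0$ whenever $v$ is a prefix of $w$. Take $E=\ell^\infty(T)$, $|h|=\max_j|h_j|$ and $a_k(x)=s_k$. For $0<\gamma\le1/3$, put $A_{m+1}=G$ and

$$G(x)_v=\begin{cases}1-2x_v+s_m,&v\text{ on the path},\\1-\frac23x_v-s_m,&\text{otherwise},\end{cases}$$

$$A_k(x)_v=\begin{cases}1-2x_v+\frac23s_k,&v\in\{\omega_1,\ldots,\omega_{k-1}\},\\1-\frac23x_v-(\frac23-\gamma)s_k,&\text{otherwise}.\end{cases}$$

**Lemma 5.3.** *These data form a $(\frac13+\gamma)$-chain on $S$ with $K=3$, $c=\gamma$ and $t_0=1/3$. Moreover $G(\mathbf 1_\omega)=0$.*

*Proof.* The last claim follows by substitution. Up to a term $\gamma s_k$, each entry of $P_kx$ equals $\pm(\frac23s_k-s_m)$ or $\frac43s_j-\frac23s_k-s_m$ with $j\ge k$. Since $s_k\ge s_j\ge s_m\ge0$ on $S$,

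$$\|P_kx\|\le\tfrac13(2s_k-s_m)+\gamma s_k\le s_k. \tag{5.3}$$

This gives (C1).

Choose $j$ with $|h_j|=|h|$, and let $\xi$ be the coordinate $\omega_j$ multiplied by $-\operatorname{sign}h_j$. Then $d\ge2|h|-|h_m|\ge|h|$ and $\xi(A_k'h)\ge\gamma|h|$. Since $G$ is affine, $\Delta G=G'(x)h$. From $\bar s_k\le|h|+s_k$ and $|h_m|\le\bar s_m+s_k$ we get $2\bar s_k-\bar s_m\le d+3s_k$. Hence (5.3) gives

$$\|\Delta G-A_k'h\|\le\|P_k\bar x\|+\|P_kx\|\le(\tfrac13+\gamma)d+3s_k.\qquad\square$$

The third chain lives on the whole space $Z$. Let $\beta=\sqrt2-1$, so that

$$1-\beta=\beta(1+\beta),\qquad1-2\beta=\beta^2. \tag{5.4}$$

Adjoin the empty word $\omega_0$ to the tree and to the path, with the conventions $x_{\omega_0}=s_0=1$ and $h_0=0$. Let $E$ be the $\ell^\infty$ space over the pairs $(v,w)$ in which $v$ is a proper prefix of $w$. Put $j(\omega_i)=i$, and $j(v)=m$ for $v$ off the path. Writing $\wedge$ and $\vee$ for minimum and maximum, define $A_{m+1}=A_m$ and

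$$A_k(x)_{vw}=2\beta(x_v-x_w)-\beta+(1-\beta)\big(s_{j(v)\wedge k}-s_{j(w)\wedge k}\big).$$

The map $A_k$ depends only on $\omega_k$. All entries of $u:=-A_m(\mathbf 1_\omega)$ equal $\pm\beta$.

For small $\gamma>0$, let $\theta$ be the convolution of $(\min_{1\le j\le m}s_j-2\gamma)_+$ with a smooth probability density supported in $[-\gamma,\gamma]^m$. Then

$$(\min_js_j-3\gamma)_+\le\theta(s)\le(\min_js_j-\gamma)_+,$$

and $\nabla\theta$ lies in the convex hull of $0$ and the coordinate vectors. Put

$$G(x)=A_m(x)+(1+\kappa)\theta(s)u,\qquad1+\kappa=1/\theta(1,\ldots,1).$$

Thus $G(\mathbf 1_\omega)=0$ and $0\le\kappa\le3\gamma/(1-3\gamma)$. Finally, let $|h|=\sum_j|h_j|$ and $a_k(x)=\sum_{j\ge k}\psi(s_j)$, where $\psi$ is any smooth $1$-Lipschitz function with $\psi(s)\ge|s|$.

**Lemma 5.4.** *For $0<\gamma\le1/30$, these data form a $\frac{\beta+2\kappa}{1-\kappa}$-chain on $Z$ with $K=2$, $c=(3\beta-1)/m$ and $t_0=\gamma$.*

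*Proof.* Since $s_{j\wedge k}-s_j=s_k-s_{j\vee k}$, we have

$$(P_kx)_{vw}=(1-\beta)\big(s_{j(w)\vee k}-s_{j(v)\vee k}\big). \tag{5.5}$$

Also $\theta(s)=0$ if $s_m\le\gamma$. This gives (C1).

We first estimate $G_0=A_m+\theta u$. Let $o=\max_{0\le i,j\le m}|h_i-h_j|$, so that $o\ge|h|/m$, and let $\vartheta=\theta(\bar s)-\theta(s)$. The numbers $0$, $\vartheta$ and $\theta'(s)h$ all lie between the least and the greatest of $h_0,\ldots,h_m$. Hence

$$d_0:=(1+\beta)o-\beta|\vartheta|\ge o,\qquad\|\Delta G_0-G_0'(x)h\|\le\beta o\le\beta d_0.$$

Choose $i<j$ with $|h_i-h_j|=o$, and let $\xi$ be the coordinate $(\omega_i,\omega_j)$ multiplied by $\operatorname{sign}(h_i-h_j)$. Then

$$\xi(\Delta G_0)\ge d_0,\qquad\xi(A_k'h)\ge2\beta o-(1-\beta)o=(3\beta-1)o.$$

Next consider $\Delta G_0-A_k'h=\vartheta u-P_kh$. Suppose first that $s_k=\cdots=s_m=0$. Then $\vartheta=\theta(\bar s)\ge0$. If $\vartheta>0$, then $\vartheta\le\bar s_j=h_j\le o$ for all $j\ge k$. So in every case $|h_i-h_j|\le o-\vartheta$ for $i,j\ge k$. By (5.5) and (5.4),

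$$\|\Delta G_0-A_k'h\|\le(1-\beta)(o-\vartheta)+\beta\vartheta=\beta d_0.$$

For general $x$, replace $s_k,\ldots,s_m$ by zero and keep $h$ fixed. This changes $\vartheta$ by at most $2a_k(x)$. Since $\beta+\beta^2<1$, we obtain $\|\Delta G_0-A_k'h\|\le\beta d_0+2a_k(x)$.

Passing from $G_0$ to $G$ changes both the increment and the derivative in the direction $h$ by at most $\kappa o\le\kappa d_0$. Thus $d\ge(1-\kappa)d_0\ge c|h|$, and the two error bounds hold with $(\beta+2\kappa)d_0$ in place of $\beta d_0$. This proves (C2). □

For the next theorem we index $\ell^p$ by all nonempty finite words over $\mathbb N$. Let $\mathcal K$ be the closed convex cone of all $x\in\ell^p$ with $x_v\ge x_w\ge0$ whenever $v$ is a prefix of $w$.

**Theorem 5.5.** *Let $\mathcal X=\ell^p$, $1<p<\infty$, and let $\mathcal Y$ have no finite cotype. Let $L,R>0$ and $x_0=0$, and assume either*

*(a) $1/3<\eta<1$ and $D=\mathcal K\cap B_{2R}$, or*

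*(b) $\sqrt2-1<\eta<1$ and $D=B_{2R}$.*

*Let $m\ge1$ and $\varepsilon>0$. For every method, run with $y^\delta=y=0$, there is a smooth $F$ satisfying Assumption 2.2, with $\|x^\dagger\|=R$, $\|F'\|\le L$ on $D$ and $r_0\le LR/(4m^{1/p})$, such that with probability at least $1-\varepsilon$*

$$r_k\ge\frac{LR}{10\,m^{1/p}},\qquad0\le k<m.$$

*On this event, $n_\delta\ge m$ whenever $m<\big(LR/(10\tau\delta)\big)^p$. In case (b), the cone condition and the bound on $F'$ hold on all of $\mathcal X$.*

*Proof.* Use Lemma 5.3 in case (a) and Lemma 5.4 in case (b). For small $\gamma$, Lemma 4.2 gives $t_1$ and maps $H_\omega$ with a cone constant $\eta'<\eta$. In both examples $G'$ and $A_k'$ have norm at most $7/2$ between the sup norms, and $|h|\le m\|h\|_\infty$. By Lemma 4.2 (b) we may therefore arrange that $\|H_\omega'(x)h\|\le4\|h\|_\infty$ on the set carrying the chain. Since $a_k(\mathbf 1_\omega)\ge1$ for all $k$, we have $H_\omega(\mathbf 1_\omega)=0$.

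Put $t=t_1/(3m)$. In case (b), $t_1$ does not depend on $\psi$, so we may now choose $\psi$. Let it be the convolution of $\max\{|s|,2t\}$ with an even smooth probability density supported in $[-t,t]$. Then $\psi=2t$ on $[-t,t]$.

In either case, suppose that $|s_j|<t$ for all $j\ge k$. Then $a_j(x)<t_1$ for $j\ge k$, and for $i<k$ the value $a_i(x)$ depends only on $s_1,\ldots,s_{k-1}$. By (4.1), $H_\omega$ agrees on this set with a smooth map depending only on $\omega_k$. In particular $\|H_\omega(0)\|=\|A_1(0)\|=1$.

Consider the coordinate $\omega_m$ in case (a) and the coordinate $(\omega_0,\omega_m)$ in case (b). The corresponding entry of $A_i(x)$, $i\le m$, is

$$1-\tfrac23s_m-(\tfrac23-\gamma)s_i\qquad\text{or}\qquad1-2\beta s_m-(1-\beta)s_i,$$

respectively. For $x$ in the set carrying the chain, this exceeds $1/2$ when $a_i(x)<t_0\le1/3$. For such $x$, Lemma 4.2 (c) therefore gives

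$$\|H_\omega(x)\|\ge\tfrac12\qquad\text{if }|s_m|<t. \tag{5.6}$$

Choose $I:E\to\mathcal Y$ as in (2.4) with $\|I\|\le\min\{5/4,\eta/\eta'\}$. Set

$$\sigma=Rm^{-1/p},\qquad F_\omega(x)=\frac{L\sigma}5\,I\,H_\omega\big(\sigma^{-1}x|_T\big),\qquad x^\dagger=\sigma\mathbf 1_\omega.$$

Then Assumption 2.2 holds, together with the stated bounds on $x^\dagger$, $F'$ and $r_0$. A point of $D$ has at most $M=(2R/(\sigma t))^p$ coordinates with $|x_v|\ge\sigma t$, and $M$ is independent of $b$. Take $b\ge mM/\varepsilon$. Lemma 4.1 with $g_v(x)=x_v/\sigma$, combined with (5.6), completes the proof. □

By (3.2), the order $\delta^{-p}$ is exact for $p\ge2$. By (3.1), the constant $1/3$ in case (a) cannot be lowered. By Theorem 3.3, the constant in case (b) cannot be lowered below $\eta_0$.

The operator in Theorem 5.5 depends on $m$. We finish by showing that the logarithmic bound also fails for a single ill-posed problem satisfying Assumption 3.1 of [5].

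**Corollary 5.6.** *Let $\mathcal X=\ell^2$, $\mathcal Y=\mathcal Y_0$, $D=B_{2R}$, $x_0=0$, $\sqrt2-1<\eta<1$ and $\tau>1$. For every deterministic method there is a continuously differentiable $F$, with compact derivatives and a zero in $B_R$, that satisfies (1.2) on all of $\mathcal X$ and has the following property. For the data $y^\delta=0$, some $c>0$ and a sequence of noise levels $\delta\to0$,*

$$n_\delta\ge c\,\delta^{-2}|\log\delta|^{-4}.$$

*Proof.* For $i\ge1$, construct $F_i$ as in case (b) with $m_i=4^i$, $R_i=R/(2i)$ and $L_i=1/i$. Choose its branching number so large that Lemma 4.1, for points in $B_{2R}$, fails with probability at most $2^{-i-1}$. Let the $F_i$ act on disjoint sets of coordinates and map into distinct summands of $\mathcal Y_0$. Choose their paths independently and uniformly at random, and put $F=\bigoplus_iF_i$.

Since $\sum\|F_i(0)\|^2<\infty$ and $\|F_i'\|\le1/i$, the operator $F$ is well-defined and continuously differentiable, with compact derivatives. It has a zero in $B_R$ because $\sum R_i^2<R^2$. Squaring and summing the cone conditions of the $F_i$ gives (1.2).

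Put $\delta_i=R/(40\tau i^22^i)$. Conditionally on the other paths, the run with noise level $\delta_i$ is a method applied to $F_i$. Its first $4^i$ residuals are therefore at least $2\tau\delta_i$, except with probability at most $2^{-i-1}$. These probabilities sum to at most $1/2$. Hence some choice of the paths gives $n_{\delta_i}\ge4^i$ for every $i$, which is the asserted bound. □
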